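# Which equilibrium problems on manifolds can be reduced to a pair of bifunctions?

Claude

*Autonomous unpublished manuscript*

**Abstract** Many existence proofs for equilibrium problems attach to the data an auxiliary pair of bifunctions, apply a theorem of KKM type on a compact convex set, and read off a solution. We ask when this can be done continuously in the data, with finitely many steps and case distinctions. We answer the question for Ky Fan type problems on a vector bundle $\xi$ of rank $n$ over a closed connected smooth $n$-manifold $M$. For $n\ge2$, such a reduction exists if and only if $\xi$ and $TM$ have the same first Stiefel–Whitney class and the Euler number of $\xi$ is not zero. A reduction without case distinctions exists if and only if the two bundles are stably fibre homotopy equivalent and the Euler number is $\pm1$. In this sense, the Borsuk–Ulam theorem in dimension at least two cannot be reduced to the KKM lemma. The subspace fixed point theorem used for incomplete markets, on a Grassmannian of dimension at least two, can be reduced exactly when the codimension is even. It can be reduced without case distinctions exactly for lines in $\mathbb R^3$ and in $\mathbb R^7$.

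**Keywords** Equilibrium problem · Pair of bifunctions · KKM lemma · Borsuk–Ulam theorem · Subspace fixed point theorem

## 1 Introduction and preliminaries

Given a convex set $X$ and a bifunction $f:X\times X\to\mathbb R$, the equilibrium problem [8] is

$$\text{find } x_0\in X \text{ such that } f(x_0,y)\ge0,\ \forall y\in X. \tag{EP}$$

Much of its existence theory rests on Fan's form of the KKM lemma [14]. Balaj [5] expressed this method through a second bifunction; see [18] for a later extension.

**Definition 1** A bifunction $g:X\times X\to\mathbb R$ is *properly quasimonotone* if $\min_{z\in A}g(z,x)\le0$ whenever $A\subseteq X$ is finite and $x\in\operatorname{conv}A$.

**Theorem 1** ([5, Theorem 1], compact case) *Let $X$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $f,g:X\times X\to\mathbb R$ satisfy:*

*(i) the sets $\{x: f(x,y)\ge0\}$, $y\in X$, are closed;*

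*(ii) $g$ is properly quasimonotone;*

*(iii) to each $y\in X$ corresponds a $z\in X$ such that $g(z,x)\le0$ implies $f(x,y)\ge0$.*

*Then (EP) has a solution.*

How far does this method reach? For a single problem satisfying (i), it applies whenever a solution $x_0$ exists. Indeed, (ii) and (iii) hold if $g(z,x)=1$ for $z=x_0\ne x$ and $g(z,x)=0$ otherwise. This is essentially an observation of Chang and Zhang [11]. But this $g$ is built from the solution, whereas in applications $g$ is built from the data. The question should therefore be asked for a whole family of problems, with a regularity requirement on $g$.

A *family* is a pair $(P,S)$, where $P$ is a Hausdorff space of data, $S\subseteq P\times Y$, and $Y$ is a subset of a Euclidean space. The solutions for the datum $p$ are the points of $S(p)=\{y:(p,y)\in S\}$.

**Definition 2** Let $X$ be as in Theorem 1. An *admissible pair over $P$* consists of bifunctions $f_p,g_p$ on $X\times X$, $p\in P$, that satisfy (i)–(iii) for each $p$, and for which the sets $\{(p,x):g_p(z,x)\le0\}$, $z\in X$, are closed in $P\times X$. Its *solution graph* is

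$$\Sigma=\{(p,x): f_p(x,y)\ge0\ \ \forall y\in X\}.$$

Nothing is assumed about how $f_p$, or the point $z$ in (iii), depends on $p$. The definition covers KKM mappings whose values have closed graph in the parameter. In particular, it covers Ky Fan's inequality and Brouwer's theorem with jointly continuous data.

**Definition 3** *KKM procedures* for a family $(P,S)$, and their numbers of *cases*, are generated by finitely many uses of the following rules.

(P1) A continuous selection of $p\mapsto S(p)$ is a procedure with one case.

(P2) Let $C\subseteq P$ be closed. Procedures for the restrictions of the family to $C$ and to $P\setminus C$, with $c_1$ and $c_2$ cases, form a procedure with $c_1+c_2$ cases.

(P3) Let $\Sigma$ be the solution graph of an admissible pair over $P$. A procedure with $c$ cases for the family $(p,x)\mapsto S(p)$ over $\Sigma$ is a procedure with $c$ cases for $(P,S)$.

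A procedure with one case is called *direct*.

Thus one may test closed conditions, apply Theorem 1 repeatedly, and use any continuous function of the data and of the points already found. If a procedure exists, every $S(p)$ is nonempty. A procedure pulls back along any continuous map $P'\to P$, with the same numbers of steps and cases.

We study equilibrium problems in which $x$ ranges over a closed connected manifold $M$ of dimension $n\ge2$, and the test point $y$ ranges over the fibre at $x$ of a vector bundle $\xi$ of rank $n$. By classical obstruction theory, all these problems are solvable exactly when the Euler number $e(\xi)$, an integer or a residue modulo 2, is not zero. Our main result, Theorem 8, states that:

- a KKM procedure exists exactly when $e(\xi)$ is a nonzero *integer*;
- a direct procedure exists exactly when $e(\xi)=\pm1$ and $\xi$ is stably fibre homotopy equivalent to $TM$.

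The class contains the Borsuk–Ulam theorem. It also contains the subspace fixed point theorem of Husseini, Lasry and Magill [19] and Hirsch, Magill and Mas-Colell [17], which abstracts the existence proof of Duffie and Shafer [13] for incomplete markets (see also [7]). Those proofs use degree or intersection theory and characteristic classes in place of the usual fixed point theorems. We determine when a KKM procedure could be used instead.

Several ideas below come from earlier work. Bounding the number of cases by cup products is the method of Schwarz [22] and Smale [25]. The fact that a parametrized fixed point set carries the cohomology of the parameter space belongs to the line of Browder [10] and Dold [12]. Lowering a degree by passing to unordered sets of solutions is related to Segal's operations [23] and to a combinatorial reduction of Goldberg and Hollender [15]. The discrete counterpart of our orientation condition is the distinction between the classes PPAD and PPA [3, 6], which concerns running time and not continuity. We know of no earlier classification of the kind given in Theorem 8.

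Our negative results refer to Definition 3 and are not statements of logical independence. They do not exclude proofs by contradiction, or limits of constructions with more and more cases. The setting also differs from Weihrauch reducibility, where continuity is required only on codes of the data, and where Brouwer's theorem in dimension two is already equivalent to weak Kőnig's lemma [9].

Section 2 gives necessary conditions and a sufficient condition for general families. Section 3 contains the classification, and Sect. 4 its applications. Throughout, $\check H^*$ denotes Čech cohomology with coefficients in $\mathbb Z_3$. We use two standard facts about compact Hausdorff spaces [26]. A class that vanishes on a closed set vanishes on a closed neighborhood of it. The product of classes relative to closed sets $A$ and $B$ is a class relative to $A\cup B$.

## 2 Parametric equilibrium problems

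A *Brouwer field over $P$* is a continuous map $\varphi:P\times\mathbb R^m\to\mathbb R^m$, $m\ge1$, such that $\varphi(p,u)-u$ is bounded.

**Example 1** The zero set of a Brouwer field is the solution graph of an admissible pair. Let $X$ be a closed ball about the origin of radius larger than $\sup|\varphi(p,u)-u|$, and put

$$f_p(x,y)=\langle\varphi(p,x),y-x\rangle,\qquad g_p(z,x)=-f_p(x,z).$$

Since $g_p(\cdot,x)$ is affine and vanishes at $x$, the pair is admissible, with $z=y$ in (iii). Every zero of $\varphi(p,\cdot)$ lies in $X$ and is a solution. Conversely, testing a solution $x$ with $y=x-\varphi(p,x)\in X$ gives $\varphi(p,x)=0$.

Over a compact space, every admissible pair can be approximated by one of these.

**Lemma 2** *Consider an admissible pair over a compact space $P$. The set*

$$Z=\{(p,x):g_p(z,x)\le0\ \ \forall z\in X\}$$

*is a compact subset of $\Sigma$. For every open set $O\supseteq Z$ in $P\times X$, there are a Brouwer field $\varphi:P\times\mathbb R^m\to\mathbb R^m$ and a continuous map $x:\mathbb R^m\to X$ such that $\varphi(p,u)=0$ implies $(p,x(u))\in O$.*

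**Proof** The set $Z$ is closed by admissibility and lies in $\Sigma$ by (iii). Cover $(P\times X)\setminus O$ by finitely many open sets $O_i=\{(p,x):g_p(z_i,x)>0\}$, $1\le i\le m$. Take a partition of unity $\beta_0,\beta_1,\dots,\beta_m$ subordinate to $O,O_1,\dots,O_m$.

Fix $z_0\in X$. On $\Delta=\{u\in\mathbb R^m_+:\sum u_i\le1\}$ put

$$x(u)=\Big(1-\sum_{i=1}^m u_i\Big)z_0+\sum_{i=1}^m u_iz_i,$$

and extend $x$ to $\mathbb R^m$ by a retraction onto $\Delta$. Define $\varphi_i(p,u)=u_i-\beta_i(p,x(u))$ for $1\le i\le m$.

Suppose that $\varphi(p,u)=0$ and $(p,x(u))\notin O$. Then $u\in\Delta$ and $\sum u_i=1$. Hence $x(u)$ is a convex combination of points $z_i$ with $g_p(z_i,x(u))>0$, contrary to (ii). ∎

**Proposition 3** *Let $P$ be compact and let $Y$ be a closed smooth manifold. If $(P,S)$ has a direct procedure and $U\supseteq S$ is open in $P\times Y$, then there are a Brouwer field $\varphi$ over $P$ and a continuous map $\pi:\varphi^{-1}(0)\to Y$ with $(p,\pi(p,u))\in U$.*

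**Proof** We use induction on the number of steps. For (P1), take $\varphi(p,u)=u$ and let $\pi$ be the selection.

Suppose that the procedure begins with (P3). Restrict the rest of it to the compact set $Z$ of Lemma 2. By induction, there are a Brouwer field $\varphi'(p,x,u')$ over $Z$ and a continuous map $\pi'$ on its zero set with $(p,\pi'(p,x,u'))\in U$.

By Tietze's theorem, $\varphi'$ extends to a Brouwer field over $P\times X$. Since $Y$ is a Euclidean neighborhood retract, $\pi'$ extends to an open neighborhood $V$ of its domain, on which still $(p,\pi')\in U$. The zeros of the extended field that lie outside $V$ form a compact set, whose projection to $P\times X$ misses $Z$. Apply Lemma 2 to the complement of this projection. The maps

$$(p,u,u')\mapsto\big(\varphi(p,u),\varphi'(p,x(u),u')\big),\qquad (p,u,u')\mapsto\pi'(p,x(u),u')$$

then have the required properties. ∎

The next result shows that applications of Theorem 1 do not weaken the cup product bound of Schwarz and Smale. We say that $S$ *kills* a class $a\in\check H^*(P)$ if $a$ pulls back to zero under every composite $Q\to S\to P$, where $Q$ is compact Hausdorff and $Q\to S$ is continuous. This property is inherited when the family is pulled back.

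**Theorem 4** *Let $P$ be compact. If $(P,S)$ has a KKM procedure with $c$ cases and $S$ kills $a_1,\dots,a_c$, then $a_1\cdots a_c=0$.*

**Proof** We use induction on the number of steps. For (P1), the selection gives a map $P\to S$ over $P$, so $a_1=0$.

For (P2), the product $a_1\cdots a_{c_1}$ vanishes on $C$, hence on a closed neighborhood $V$ of $C$. The closure $V'$ of $P\setminus V$ is a compact subset of $P\setminus C$, so the product of the other $c_2$ classes vanishes on $V'$. As $P=V\cup V'$, the whole product is zero.

For (P3), the class $a=a_1\cdots a_c$ vanishes on $Z$ by induction. Hence it vanishes on the closure of some open set $O\supseteq Z$. Take $\varphi$ and $x(\cdot)$ from Lemma 2. For small $\delta>0$, the map $(p,u)\mapsto(p,x(u))$ sends the compact set $A=\{|\varphi|\le\delta\}$ into $O$. So $a$ vanishes on $A$.

Let $D\subset\mathbb R^m$ be a closed ball about the origin of radius larger than $\delta+\sup|\varphi-u|$, and put

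$$B=\{(p,u)\in P\times D:|\varphi(p,u)|\ge\delta\}.$$

Let $\theta\in\check H^m(P\times D,B)$ be the pullback under $\varphi$ of a generator of $H^m(\mathbb R^m,\{|v|\ge\delta\})$. Since $a$ lifts to $\check H^*(P\times D,A)$ and $A\cup B=P\times D$, we have $a\theta=0$.

The homotopy $(1-t)\varphi+tu$ shows that the image of $\theta$ in $\check H^m(P\times D,P\times\partial D)$ is the pullback of a generator of $H^m(D,\partial D)$. Multiplication by this class is the suspension isomorphism. Therefore $a=0$. ∎

We turn to sufficiency. Recall that a continuous tangent vector field with compact zero set has an integer total index, whether or not the manifold is orientable. On an open subset of $\mathbb R^L$ this index is the Brouwer degree.

**Definition 4** Let $P$ be a nonempty convex subset of a normed space. A *representation* of $(P,S)$ of *size* $r$ consists of:

(a) a smooth manifold $W$ without boundary, and a compact set $K\subseteq W$;

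(b) tangent vector fields $v_p$ on $W$, jointly continuous in $(p,w)$, whose zeros all lie in $K$;

(c) nonempty sets $A(p,w)\subseteq S(p)$ with at most $r$ points, defined when $v_p(w)=0$ and continuous in the Hausdorff metric.

Its *index* is the total index of $v_p$, which does not depend on $p$.

**Theorem 5** *Let $P$ be a nonempty convex subset of a normed space.*

*(a) If $(P,S)$ has a representation of size $1$ and index $\pm1$, it has a direct procedure.*

*(b) If $(P,S)$ has a representation of nonzero index, it has a KKM procedure.*

*In both cases (P3) is used only once, with $X$ a Euclidean ball.*

**Proof** *Step 1: the indices form a group.* Embed $W$ in $\mathbb R^L$, and let $\rho:\Omega\to W$ be the normal retraction of a tubular neighborhood. The field

$$F_p(u)=v_p(\rho(u))+u-\rho(u)$$

has the same zeros and index as $v_p$. So we may always take the manifold to be an open set $\Omega\subseteq\mathbb R^L$, with $L\ge1$.

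Adding a coordinate $t$ with field component $t$ preserves the index. Adding one with component $-t$ changes its sign. These operations preserve the size. Disjoint unions of representations of equal dimension add the indices. Thus the indices of all representations form a subgroup $I$ of $\mathbb Z$.

*Step 2: if $d\in I$ and $q$ is prime, then $(d^q-d)/q\in I$.* Let $(\Omega,K,F,A)$ have index $d$ and size $r$. Write the points of $(\mathbb R^L)^q$ as $w=a+v$, with $a$ in the diagonal and $v$ orthogonal to it. Put

$$\kappa(w)=\begin{cases}a,&|v|\le1,\\ a+(1-|v|^{-1})v,&|v|\ge1.\end{cases}$$

On the open set $\Omega'=\kappa^{-1}(\Omega^q)$ define

$$G_p(w)=(F_p\times\dots\times F_p)(\kappa(w))+\max\{1-|v|,0\}\,v. \tag{1}$$

For $|v|\le1$ the first term lies in the diagonal, so the two terms are orthogonal. Consequently, $G_p(w)=0$ exactly when all $q$ components of $\kappa(w)$ are zeros of $F_p$, and either $v=0$ or $|v|\ge1$. All zeros lie in the compact set $\kappa^{-1}(K^q)$.

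Shrink the second term of (1) to zero, and then deform $\kappa$ linearly to the identity, letting the domain vary accordingly. The zeros of these homotopies form compact sets, because $\kappa-\mathrm{id}$ is bounded. Hence $G_p$ has degree $d^q$. On $\{|v|<1\}$ it is the product of $F_p$ and of $v\mapsto(1-|v|)v$, so the zeros with $v=0$ contribute $d$. On $\Omega''=\Omega'\cap\{v\ne0\}$ the degree is therefore $d^q-d$, and the zeros lie in the compact set $\kappa^{-1}(K^q)\cap\{|v|\ge1\}$.

Since $q$ is prime, cyclic permutation of the factors defines a free action of $\mathbb Z_q$ on $\Omega''$. The action is linear and commutes with $G_p$. So $G_p$ descends to a tangent field on $\Omega''/\mathbb Z_q$, whose index is $(d^q-d)/q$. Assign to a zero $[w]$ the set $\bigcup_{i=1}^qA(p,\kappa(w)_i)$. This gives a representation of size $qr$.

Under the assumption of (b), $I=d\mathbb Z$ for some $d\ge1$. If a prime $q$ divided $d$, then $(d^q-d)/q\in d\mathbb Z$ would imply $q\mid d^{q-1}-1$, which is false. Thus $I=\mathbb Z$. In both (a) and (b) we now have a representation $(\Omega,K,F,A)$ of index $1$, and in (a) its size is $1$.

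*Step 3: construction of a Brouwer field.* Take a smooth function $\chi:\mathbb R^L\to[0,1]$, with compact support in $\Omega$, that equals $1$ on $K$. Let $\tau\in(0,1)$ be a regular value of $\chi$, and put

$$\theta(u,t)=\frac{\chi(u)-t^2-\tau}{1-\tau},\qquad Q=\{(u,t)\in\mathbb R^{L+1}:\theta(u,t)\ge0\}.$$

Then $Q$ is a compact smooth domain in $\Omega\times\mathbb R$. On $Q$ we have $0\le\theta\le1$, with $\theta=0$ on $\partial Q$ and $\theta=1$ on $K\times\{0\}$.

Replacing $F$ by $F/(1+|F|)$, we may assume that $F$ is bounded. Fix $p_0\in P$ and define, for $(u,t)\in Q$,

$$\varphi(p,u,t)=\big(F_{p_0+\theta(u,t)(p-p_0)}(u),\,t\big).$$

At a zero we have $t=0$ and $u\in K$, hence $\theta=1$. So the zeros are precisely the points $(p,u,0)$ with $F_p(u)=0$. On $\partial Q$ the field is independent of $p$, does not vanish, and has degree $1$.

Let $D$ be a closed ball about the origin with $Q$ in its interior. The manifold $D\setminus\operatorname{int}Q$ is connected, since each of its points is joined to $\partial D$ by increasing $|t|$. We use Hopf's extension theorem [16, Chap. 5]: a map of total degree zero from the boundary of a compact connected oriented $(L+1)$-manifold to $\mathbb R^{L+1}\setminus\{0\}$ extends over the manifold.

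Apply it to the map that equals $\varphi$ on $\partial Q$ and the identity on $\partial D$, and use the identity outside $D$. We obtain a Brouwer field $\varphi$ with no new zeros. By Example 1, its zero set $\Sigma$ is the solution graph of an admissible pair on a ball. The map $A$ is defined and continuous on $\Sigma$. If it is single-valued, (P1) applies, which proves (a).

*Step 4: choosing a point of $A$.* Let $Y\subseteq\mathbb R^\nu$, and let $r$ be the size. The subsets $\{\operatorname{card}A\le j\}$ of $\Sigma$ are closed. By (P2), we may therefore assume that $\operatorname{card}A$ is constant. The points of $A$ are then locally continuous functions.

Consider the linear forms $\lambda_i(y)=\sum_{j=1}^{\nu}i^{j-1}y_j$, for $1\le i\le\nu r^2$. A nonzero vector is annihilated by at most $\nu-1$ of them. Hence, for each value of $A$, some $\lambda_i$ is injective on it. The set where $\lambda_1$ is injective on $A$ is relatively open, and on it the minimizer of $\lambda_1$ over $A$ is a continuous selection. On its closed complement we proceed with $\lambda_2$, and so on. This takes finitely many cases and proves (b). ∎

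## 3 Equilibrium problems on manifolds

Let $M$ be a closed connected smooth manifold of dimension $n\ge1$, embedded in a Euclidean space. Let $\xi$ be a smooth vector bundle of positive rank over $M$. We regard its fibres $\xi_x$ as subspaces of some $\mathbb R^N$.

Consider the continuous real bifunctions $F$ on $\{(x,y):x\in M,\ y\in\xi_x,\ |y|\le1\}$ such that $F(x,\cdot)$ is quasiconvex and $F(x,0)\ge0$ for each $x$. Give them the uniform metric. We denote by $\mathcal E(\xi)$ the family of problems

$$\text{find } x_0\in M\text{ such that }F(x_0,y)\ge0,\ \ \forall y\in\xi_{x_0},\ |y|\le1.$$

Let $\Gamma(\xi)$ be the Banach space of continuous sections of $\xi$. We also regard it as a family, in which the solutions for $s$ are the zeros of $s$.

**Lemma 6** *There are continuous maps in both directions between the data of $\mathcal E(\xi)$ and those of $\Gamma(\xi)$ that preserve the solution sets. Hence a procedure for either family pulls back to one for the other.*

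**Proof** To a section $s$ assign $F(x,y)=\langle s(x),y\rangle$. To a bifunction $F$ assign

$$s(x)=\int_{y\in\xi_x,\ |y|\le1}\max\{-F(x,y),0\}\,y\,dy.$$

Both assignments are continuous, and the first clearly preserves solutions. For the second, $s(x)=0$ if $x$ is a solution. Otherwise $\{y:F(x,y)<0\}$ is a convex set of positive measure that does not contain $0$. Then $s(x)$ is a positive multiple of a point of this set, so $s(x)\neq0$. ∎

For $m\ge0$, put

$$E_m=\{(x,b)\in M\times\mathbb R^{N+m}:b\perp\xi_x\}.$$

Let $T_m$ be its one-point compactification. This is the Thom space of $\xi^\perp\oplus\mathbb R^m$, and hence the $m$-fold suspension of $T_0$. The proper map $(x,b)\mapsto b$ extends to

$$\gamma_m:T_m\to S^{N+m}=\mathbb R^{N+m}\cup\{\infty\}.$$

Let $\mathcal D(\xi)$ be the set of the degrees of $\gamma_m\circ\alpha$, where $m\ge0$ and $\alpha:S^{N+m}\to T_m$ is continuous with $\alpha(\infty)=\infty$. The next criterion holds for every rank.

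**Proposition 7** *The family $\mathcal E(\xi)$ has a direct procedure if and only if $1\in\mathcal D(\xi)$. It has a KKM procedure whenever $\mathcal D(\xi)\ne\{0\}$.*

**Proof** By Lemma 6, we may work with $\Gamma(\xi)$. Let $\gamma_m\circ\alpha$ have degree $d$. On $\Omega=\alpha^{-1}(E_m)\subseteq\mathbb R^{N+m}$ write $\alpha(w)=(x(w),b(w))$, and define

$$v_s(w)=b(w)+s(x(w)). \tag{2}$$

The two terms are orthogonal. Hence every zero $w$ lies in the compact set $b^{-1}(0)$ and satisfies $s(x(w))=0$. The degree of $v_0=b$ is $d$. With $A(s,w)=\{x(w)\}$ we obtain a representation of size $1$ and index $d$. Theorem 5 gives both sufficiency statements.

Conversely, suppose that a direct procedure exists. Let $B$ be the closed unit ball of $\mathbb R^N$. For $p\in B$, let $s_p(x)$ be the orthogonal projection of $p$ on $\xi_x$. Apply Proposition 3 to the family of these sections and to

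$$U=\{(p,x):|s_p(x)|<1/2\}.$$

We obtain a Brouwer field $\varphi$ on $B\times\mathbb R^m$ and a map $\pi$. For small $\delta>0$, the map $\pi$ extends continuously to the compact set $\{|\varphi|\le\delta\}$, still with $(p,\pi)\in U$. On this set put

$$b_t(p,u)=p-t\,s_p(\pi(p,u)),\qquad 0\le t\le1.$$

Then $b_1\perp\xi_\pi$, and $|b_t|>1/2$ whenever $|p|=1$.

By radial rescaling, identify $T_m$ and $S^{N+m}$ with the one-point compactifications of

$$\{(x,b,v):b\perp\xi_x,\ |b|<1/2,\ |v|<\delta\}\quad\text{and}\quad\{(b,v):|b|<1/2,\ |v|<\delta\},$$

where $b\in\mathbb R^N$ and $v\in\mathbb R^m$. The map $\gamma_m$ still forgets $x$.

Let $D\subset\mathbb R^m$ be a closed ball about the origin of radius larger than $\delta+\sup|\varphi-u|$. Define $\alpha:B\times D\to T_m$ to be $(\pi,b_1,\varphi)$ where $|\varphi|<\delta$ and $|b_1|<1/2$, and to be $\infty$ elsewhere. This map is continuous and sends $\partial(B\times D)$ to $\infty$. It therefore defines a pointed map on $S^{N+m}$.

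Replacing $b_1$ by $b_t$ deforms $\gamma_m\circ\alpha$ to the map induced by $(p,u)\mapsto(p,\varphi(p,u))$. Replacing $\varphi$ by $(1-t)\varphi+tu$ deforms the latter to the map induced by the identity. Both homotopies send the boundary to $\infty$. Thus $\gamma_m\circ\alpha$ has degree $1$. ∎

From now on, $\xi$ has rank $n$. We write $w_i$ for the Stiefel–Whitney classes [20]. If $w_1(\xi)=w_1(TM)$, the zeros of a transversal section can be counted with signs. The result is the *Euler number* $e(\xi)\in\mathbb Z$, defined up to sign. Otherwise, $e(\xi)\in\mathbb Z_2$ is the parity of the number of zeros.

Two bundles are *stably fibre homotopy equivalent*, written $\xi\sim\xi'$, if their sphere bundles become fibre homotopy equivalent after trivial summands are added. Equivalent bundles have the same Stiefel–Whitney classes. We need three classical results.

**(F1)** (Obstruction theory [27].) The bundle $\xi$ has a nowhere zero section if and only if $e(\xi)=0$. Suppose further that $n\ge2$ and $w_1(\xi)\ne w_1(TM)$, and trivialize $\xi$ over a smoothly embedded closed $n$-disc $D$. Then a nowhere zero section over $\partial D$ of degree $d\equiv e(\xi)\pmod 2$ extends without zeros to $M\setminus\operatorname{int}D$. Indeed, the only obstruction group is $\mathbb Z_2$, by Poincaré duality with twisted coefficients, and the obstruction is $e(\xi)-d$.

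**(F2)** (Atiyah [4, Sects. 2 and 3].) There exist $m$ and a map $S^{N+m}\to T_m$ inducing an isomorphism on $H_{N+m}(\cdot\,;\mathbb Z)$ if and only if $\xi^\perp\oplus TM$ is stably fibre homotopy trivial, that is, if and only if $\xi\sim TM$.

**(F3)** (Serre [24].) For a finite complex, the stable Hurewicz homomorphism is a rational isomorphism.

**Theorem 8** *Let $\xi$ be a smooth vector bundle of rank $n$ over a closed connected smooth manifold $M$ of dimension $n\ge1$.*

*(a) The family $\mathcal E(\xi)$ has a direct procedure if and only if $\xi\sim TM$ and $e(\xi)=\pm1$.*

*(b) If $n\ge2$, the family $\mathcal E(\xi)$ has a KKM procedure if and only if $w_1(\xi)=w_1(TM)$ and $e(\xi)\ne0$.*

*When the stated conditions hold, one application of Theorem 1, on a Euclidean ball, is enough.*

**Proof** The space $E_m$ is a connected manifold of dimension $N+m$. It is orientable exactly when $w_1(\xi)=w_1(TM)$. If it is not orientable, then $H_{N+m}(T_m;\mathbb Z)=0$, and so $\mathcal D(\xi)=\{0\}$.

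If it is orientable, this homology group is $\mathbb Z$, and $\gamma_m$ has degree $\pm e(\xi)$. Indeed, the preimages of a regular value $b$ correspond to the zeros of the section $x\mapsto\operatorname{proj}_{\xi_x}b$, and the local signs agree up to a common factor. Consequently,

$$\deg(\gamma_m\circ\alpha)=\pm e(\xi)\deg\alpha. \tag{3}$$

Statement (a) follows from (3), (F2) and Proposition 7. In the orientable case, (F3) provides a map $\alpha$ of nonzero degree. Thus (3) and Proposition 7 also give the sufficiency in (b). The last assertion is part of Theorem 5.

It remains to prove the necessity in (b). If $e(\xi)=0$, some section has no zero by (F1), so there is no procedure. Assume therefore that $w_1(\xi)\ne w_1(TM)$ and $e(\xi)=1\in\mathbb Z_2$. Suppose that $\Gamma(\xi)$ has a procedure with $c$ cases.

Let $P=(S^1)^c\subset\mathbb C^c$ and $d=3^c$. For $\zeta\in(S^1)^c$ put

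$$\zeta^3=(\zeta_1^3,\dots,\zeta_c^3),\qquad z(\zeta)=\sum_{i=1}^c4^{-i}\zeta_i.$$

We have $|z(\zeta)|<1/3$. Suppose that $\zeta\ne\zeta'$ have the same cube, and let $j$ be the first index at which they differ. Then

$$|z(\zeta)-z(\zeta')|\ge\sqrt3\Big(4^{-j}-\sum_{i>j}4^{-i}\Big)>0. \tag{4}$$

Identify a closed disc $D\subset M$ with the unit ball of $\mathbb C\times\mathbb R^{n-2}$, and trivialize $\xi$ over it. Let $\theta:D\to[0,1]$ be continuous, equal to $1$ on the ball of radius $1/2$ and to $0$ on $\partial D$. For $p\in P$ and $(z,t)\in D$, define

$$s_p(z,t)=\Big(\prod_{\zeta^3=p}\big(z-\theta(z,t)z(\zeta)\big),\ t\Big).$$

On $\partial D$ this equals $(z^d,t)$, which is independent of $p$ and has odd degree $d$. By (F1), we can extend it without zeros, and independently of $p$, to the rest of $M$. We obtain a continuous map $P\to\Gamma(\xi)$, along which we pull back the procedure.

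At a zero of $s_p$ we have $t=0$ and $|z|<1/3$, hence $\theta=1$. So the solution set of the pulled back family is

$$S=\{(\zeta^3,(z(\zeta),0)):\zeta\in(S^1)^c\}.$$

By (4) and compactness, $\zeta$ is a continuous function on $S$.

Let $a_i\in\check H^1(P)$ be the pullback of a generator of $\check H^1(S^1)$ under the $i$-th coordinate. On $S$ this coordinate is the cube of the continuous function $\zeta_i$. As the coefficients are $\mathbb Z_3$, the set $S$ kills $a_i$. But $a_1\cdots a_c$ generates $\check H^c(P)\cong\mathbb Z_3$. This contradicts Theorem 4. ∎

**Remark 1** The obstructions persist for approximate zeros. The necessity in Proposition 7 used only the linear data $s_p$ and the accuracy $1/2$. In the last part of the proof above, the classes $a_i$ vanish on a closed neighborhood of $S$. Thus, for each $c$, there is an $\varepsilon>0$ such that $c$ cases do not suffice even to find a point with $|s_p(x)|<\varepsilon$.

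**Remark 2** Rule (P3) can never be dispensed with. Rules (P1) and (P2) alone would give a continuous choice of a zero on some nonempty open set $V\subseteq\Gamma(\xi)$. Take $s\in V$. For small $t>0$, the section $s^t=\max\{|s|-t,0\}\,s/|s|$, set equal to $0$ where $s=0$, also lies in $V$. Let $x_0$ be its chosen zero.

If $s(x_0)\ne0$, put $s'=s$. Otherwise let $s'$ be any section with $s'(x_0)\neq0$. In both cases the sections $s^t+\delta s'$, $\delta>0$, have no zero in a fixed neighborhood of $x_0$. This contradicts continuity as $\delta\to0$.

## 4 Applications

For $\xi=TM$, the Euler number is the Euler characteristic $\chi(M)$. The family $\mathcal E(TM)$ contains the variational inequalities $\langle s(x_0),y\rangle\ge0$, $y\in T_{x_0}M$.

**Corollary 9** *Let $M$ be a closed connected smooth manifold of dimension at least two. Then $\mathcal E(TM)$ has a KKM procedure if and only if $\chi(M)\ne0$. It has a direct procedure if and only if $\chi(M)=\pm1$.*

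It is well known that Brouwer's theorem can be deduced from the Borsuk–Ulam theorem. The next result concerns the opposite direction.

**Corollary 10** *Let $n\ge2$. Consider the family whose data are the continuous maps $h:S^n\to\mathbb R^n$, with the uniform metric, and whose solutions are the points $x$ with $h(x)=h(-x)$. This family has no KKM procedure.*

**Proof** Let $\lambda$ be the tautological line bundle over $\mathbb RP^n$, and let $\xi$ be the sum of $n$ copies of $\lambda$. The formula $s([x])=(h_1(x)x,\dots,h_n(x)x)$ identifies sections of $\xi$ with odd maps $h$. A procedure for the given family would therefore yield one for $\Gamma(\xi)$. However,

$$w_1(\xi)=n\,w_1(\lambda)\ne(n+1)\,w_1(\lambda)=w_1(T\mathbb RP^n),$$

so Theorem 8(b) excludes this. ∎

**Remark 3** The restriction $n\ge2$ is needed both here and in Theorem 8(b). For $n=1$, the function $k(t)=h(e^{it})-h(-e^{it})$ satisfies $k(\pi)=-k(0)$. If $k(0)\le0$, every solution of (EP) on $[0,\pi]$ for the bifunction $k(x)(y-x)$ is a zero of $k$. If $k(0)>0$, the same holds with $-k$ in place of $k$. So two cases suffice, while Theorem 8(a) shows that one does not.

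Let $k,l\ge1$, and let $G$ be the Grassmannian of $k$-dimensional subspaces of $\mathbb R^{k+l}$. The subspace fixed point theorem [17, 19] states that, for all continuous maps $a_1,\dots,a_k:G\to\mathbb R^{k+l}$, the following problem has a solution:

$$\text{find } L\in G\text{ such that }a_1(L),\dots,a_k(L)\in L. \tag{5}$$

In the economic model, $k$ is the number of assets and $l$ is the number of missing markets. Denote by $\mathcal S(k,l)$ the family of problems (5), with the uniform metric on the data.

We shall use the following theorem of Adams [1, 2]. The sum of $j$ copies of the tautological line bundle over $\mathbb RP^l$ is stably fibre homotopy trivial if and only if $2^{\phi(l)}$ divides $j$. Here $\phi(l)$ is the number of integers $i$ with $1\le i\le l$ and $i\equiv0,1,2,4\pmod 8$.

**Theorem 11** *Let $k,l\ge1$.*

*(a) The family $\mathcal S(k,l)$ has a direct procedure if and only if $(k,l)=(1,2)$ or $(k,l)=(1,6)$.*

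*(b) If $kl\ge2$, the family $\mathcal S(k,l)$ has a KKM procedure if and only if $l$ is even.*

**Proof** Let $\mu$ be the tautological bundle over $G$, and let $\xi$ be the sum of $k$ copies of $\mu^\perp$. Its rank is $kl=\dim G$. Projecting each $a_i(L)$ on $L^\perp$ turns the data of (5) into a section of $\xi$ whose zeros are the solutions. Conversely, a section of $\xi$ is itself a datum for (5). Thus Theorem 8 applies.

Constant, linearly independent vectors $a_i$ give a section with exactly one zero, which is transversal. So $e(\xi)$ is $\pm1\in\mathbb Z$ or $1\in\mathbb Z_2$. Since $TG\cong\mu\otimes\mu^\perp$, we have

$$w_1(TG)=(k+l)\,w_1(\mu),\qquad w_1(\xi)=k\,w_1(\mu).$$

As $w_1(\mu)\ne0$, these classes agree exactly when $l$ is even. This proves (b).

For (a), we must decide when $\xi\sim TG$. In the ring of virtual real bundles,

$$TG-\xi=(\mu-k)(k+l-\mu). \tag{6}$$

Restrict (6) to the copy of $\mathbb RP^l$ formed by the sums of a line in $\mathbb R^{l+1}$ and the fixed complement $\mathbb R^{k-1}$. There $\mu=\lambda+k-1$ and $\lambda\otimes\lambda=1$, so (6) becomes

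$$(\lambda-1)(l+1-\lambda)=(l+2)(\lambda-1).$$

By Adams' theorem, $\xi\sim TG$ requires $2^{\phi(l)}\mid l+2$. For $k=1$ this condition is also sufficient, because then $G=\mathbb RP^l$.

For $l=1,\dots,7$, the numbers $2^{\phi(l)}$ are $2,4,4,8,8,8,8$. For $l\ge8$ we have $2^{\phi(l)}\ge2^{\lfloor l/2\rfloor}>l+2$. So the divisibility holds exactly for $l=2$ and $l=6$.

It remains to exclude $k\ge2$ with $l\in\{2,6\}$. Restrict (6) to the Grassmannian $G'$ of planes in $\mathbb R^4$, embedded in $G$ by adding a fixed $\mathbb R^{k-2}$. If $\sigma$ is its tautological bundle, (6) becomes

$$(\sigma-2)(l+2-\sigma)=(l+4)\sigma-\sigma\otimes\sigma-2(l+2).$$

Hence $\xi\sim TG$ would imply the equality $w(\sigma)^{l+4}=w(\sigma\otimes\sigma)$ of total Stiefel–Whitney classes.

Write $w_i=w_i(\sigma)$. The ring

$$H^*(G';\mathbb Z_2)=\mathbb Z_2[w_1,w_2]/(w_1^3,\ w_1^2w_2+w_2^2)$$

vanishes above degree $4$, and $w_2^2\ne0$ in it. The splitting principle gives $w(\sigma\otimes\sigma)=1+w_1^2$. Since $(l+4)/2$ is odd and $w_1^4=0$,

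$$w(\sigma)^{l+4}=(1+w_1^2+w_2^2)^{(l+4)/2}=1+w_1^2+w_2^2.$$

The two classes differ, which completes the proof. ∎

**Remark 4** The two exceptional cases come from the cross products in $\mathbb R^3$ and $\mathbb R^7$. For a line $L$, the map $y\mapsto(x\mapsto x\times y)$ identifies $L^\perp$ with the tangent space $\operatorname{Hom}(L,L^\perp)$. Problem (5) thus becomes a variational inequality on $\mathbb RP^2$ or $\mathbb RP^6$, and both have Euler characteristic $1$.

**Remark 5** In applications, problem (5) is coupled with a price variable. One is given a nonempty compact convex set $C\subset\mathbb R^\nu$ and continuous maps $T:C\times G\to C$ and $a_i:C\times G\to\mathbb R^{k+l}$. One seeks $(u,L)$ with $T(u,L)=u$ and $a_i(u,L)\in L$ for all $i$. For each fixed $C$, Theorem 11 holds unchanged for this family.

For the necessity, take $T$ constant and the $a_i$ independent of $u$. For the sufficiency, let $\rho$ be the projection on $C$, and let $s(u,\cdot)$ be the section associated with the maps $a_i(u,\cdot)$. Replace the field (2) by

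$$(w,u)\mapsto\big(b(w)+s(\rho(u),x(w)),\ u-T(\rho(u),x(w))\big).$$

Its zeros lie in $b^{-1}(0)\times C$, and each of them gives a solution $(u,x(w))$. The data form a convex set. Taking $s=0$ and $T$ constant shows that the index equals that of (2). Theorem 5 therefore applies.
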